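# P-MATRIX FACTORIZATIONS FOR THE TENSOR COMPLEMENTARITY PROBLEM WITH A P-TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the map of a $P$-tensor $\mathcal A$ of order $m$ and dimension $n$ can be written as $\mathcal Ax^{m-1}=M(x)x$, where $M(x)$ is a matrix of forms of degree $m-2$ that is a $P$-matrix for every $x\ne0$. For each even $m\ge4$, we prove that all $P$-tensors have such a factorization if and only if $n\le2$. For $n\ge3$, a nonempty open set of $P$-tensors does not even have a $C^\infty$ factor with $P_0$-matrix values near the origin. On the other hand, every $P$-tensor has a factorization after multiplication by $\|x\|_2^{2k}$, once $k$ exceeds an explicit bound depending on $m$, $n$ and $\|\mathcal A\|_\infty/\alpha(T_{\mathcal A})$. The error bound quantity $\alpha(T_{\mathcal A})$ is the limit, as $k\to\infty$, of the best Mathias–Pang constants of these factors.

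## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The linear complementarity problem LCP$(M,q)$ asks for $x\in\mathbb R^n$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^\top(Mx+q)=0 .$$
It is uniquely solvable for every $q$ exactly when $M$ is a $P$-matrix [5]. In that case, Mathias and Pang [11] bounded the distance from any vector $u$ to the solution, from above and below, by multiples of the natural residual $\|\min\{u,Mu+q\}\|_\infty$. Their constants were later improved by Chen and Xiang [2].

For a real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, define the matrix $\mathcal Ax^{m-2}$ and the vector $\mathcal Ax^{m-1}$ by
$$(\mathcal Ax^{m-2})_{ij}:=\sum_{i_3,\dots,i_m=1}^n a_{iji_3\cdots i_m}x_{i_3}\cdots x_{i_m},\qquad \mathcal Ax^{m-1}:=(\mathcal Ax^{m-2})x .$$
The tensor complementarity problem TCP$(\mathcal A,q)$ asks for $x\in\mathbb R^n$ with
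$$x\ge0,\qquad \mathcal Ax^{m-1}+q\ge0,\qquad x^\top(\mathcal Ax^{m-1}+q)=0 .$$

Song and Qi [17] introduced $P$-tensors, together with two analogues $\alpha(T_{\mathcal A})$ and $\alpha(F_{\mathcal A})$ of the Mathias–Pang constant. Bai, Huang and Wang [1] showed that, for a $P$-tensor, the solution set is nonempty and compact but need not be a single point. Zheng, Zhang and Huang [21] then obtained two-sided global error bounds in terms of these two quantities; for later refinements, see Liu and Huang [10] and Deb, Dutta and Das [6]. Hölder error bounds for general polynomial data were given by Pham and Nguyen [14].

One of the residual vectors in [21] is
$$v_{\hat x}(u):=\min\{u,\ \mathcal A(u-\hat x)^{m-1}+\mathcal A\hat x^{m-1}+q\},\tag{1}$$
where $\hat x$ is a solution. Here $u$ enters the tensor only through $h=u-\hat x$. Consequently, (1) is the natural residual vector of a *linear* complementarity problem with matrix $\mathcal Ah^{m-2}$. If that matrix were a $P$-matrix, the theorem of Mathias and Pang would apply directly.

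For the tensor as given, this fails even for the identity tensor, since $\operatorname{diag}(h_i^{m-2})$ can be singular. But the TCP$(\mathcal A,q)$ depends only on the map $x\mapsto\mathcal Ax^{m-1}$, and many tensors define the same map. This raises the following question.

*Is the map of every $P$-tensor also the map of a tensor $\mathcal B$ for which $\mathcal Bx^{m-2}$ is a $P$-matrix for all $x\neq0$?*

We answer it for every order and dimension. For even $m\ge4$, the answer is yes when $n=2$ (Theorem 3.5) and no when $n\ge3$ (Theorem 3.6). It becomes yes in every dimension if the map is first multiplied by a sufficiently high power of $\|x\|_2^2$, depending on the tensor. This also gives a formula for $\alpha(T_{\mathcal A})$ in terms of $P$-matrices (Theorem 3.3).

We have not found the question in the literature. The closest result is due to Song and Qi [17], following Fiedler and Pták [8]; see also Ding, Luo and Qi [7]. It says that $\mathcal A$ is a $P$-tensor if and only if each $x\ne0$ has a positive diagonal matrix $D_x$ with $x^\top D_x\mathcal Ax^{m-1}>0$. That statement concerns one vector at a time, whereas our question concerns polynomial dependence on $x$ with a prescribed degree. Factorizations $f(x)=M(x)x$, and their nonuniqueness, are familiar in nonlinear control [3].

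Our proofs borrow several classical devices:

- the penalty argument of Finsler [9] (see [4] for a polynomial version);
- the linear algebra method for solving conics over function fields, as in van Hoeij and Cremona [18];
- the form of Motzkin [13];
- multiplication by powers of $\|x\|_2^2$ and cancellation of squared linear factors, as used for sums of squares by Reznick [15, 16].

Section 2 collects the facts that we need, Section 3 contains the results, and Section 4 concludes.

Unless stated otherwise, $m\ge4$ is even and $n\ge2$. We write $\mathbb T_{m,n}$ for the space of real tensors of order $m$ and dimension $n$, and $e_i$ for the $i$th unit vector. We put $[n]:=\{1,\dots,n\}$ and $\Sigma:=\{x\in\mathbb R^n:\|x\|_2=1\}$. A *form* is a real homogeneous polynomial, and zero counts as a form of every degree.

## 2. Preliminaries

This section fixes the definitions and records the results used later. A square matrix is a *$P$-matrix* if all its principal minors are positive, and a *$P_0$-matrix* if they are all nonnegative.

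**Definition 2.1.** [17] For $\mathcal A\in\mathbb T_{m,n}$, put
$$g_i(x):=x_i(\mathcal Ax^{m-1})_i,\qquad i\in[n].$$
The tensor $\mathcal A$ is a *$P$-tensor* if $\max_i g_i(x)>0$ for all $x\ne0$. It is *positive definite* if $\sum_i g_i(x)>0$ for all $x\neq0$.

By compactness of $\Sigma$, the $P$-tensors form an open set. Yuan and You [20] proved that every $P$-tensor has even order, so our assumption on $m$ excludes only matrices.

Following [17], let
$$\|\mathcal A\|_\infty:=\max_{i}\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|,\qquad T_{\mathcal A}x:=\|x\|_2^{2-m}\mathcal Ax^{m-1},\qquad F_{\mathcal A}x:=(\mathcal Ax^{m-1})^{[\frac1{m-1}]},$$
where $T_{\mathcal A}0:=0$ and the root is taken componentwise. For a continuous positively homogeneous map $T:\mathbb R^n\to\mathbb R^n$, let
$$\alpha(T):=\min_{\|z\|_\infty=1}\ \max_{i\in[n]}z_i(Tz)_i .$$
This defines $\alpha(T_{\mathcal A})$, $\alpha(F_{\mathcal A})$, and the Mathias–Pang constant $\alpha(M)$ of a matrix. The definitions give
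$$|g_i(x)|\le\|\mathcal A\|_\infty,\qquad \max_i g_i(x)\ge\alpha(T_{\mathcal A})\|x\|_\infty^2,\qquad \|x\|_\infty^2\ge\frac1n\qquad(x\in\Sigma).\tag{2}$$

**Lemma 2.2.** [8, 17] *A matrix $M$ is a $P$-matrix if and only if $\alpha(M)>0$. A tensor $\mathcal A$ is a $P$-tensor if and only if $\alpha(T_{\mathcal A})>0$. A symmetric $P$-tensor is positive definite.*

**Theorem 2.3.** [11] *If $M$ is a $P$-matrix and $\hat x$ solves the LCP$(M,q)$, then every $u\in\mathbb R^n$ satisfies*
$$\frac{\|\min\{u,Mu+q\}\|_\infty}{1+\|M\|_\infty}\le\|u-\hat x\|_\infty\le\frac{1+\|M\|_\infty}{\alpha(M)}\,\|\min\{u,Mu+q\}\|_\infty .$$

We also need two elementary facts. The first is the compactness argument behind Finsler's lemma.

**Lemma 2.4.** *Let $\varphi$ and $\psi$ be continuous on a compact set. If $\varphi\ge0$, and $\psi>0$ at every zero of $\varphi$, then $\psi+K\varphi>0$ for all large $K$.*

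*Proof.* The compact set $\{\psi\le0\}$ is either empty or carries a positive minimum of $\varphi$, and $\psi$ is bounded. $\square$

**Lemma 2.5.** *Let $\ell\neq0$ be a linear form. If a nonnegative form $p$ vanishes on a nonempty relatively open subset of $\{\ell=0\}$, then $p=\ell^2\tilde p$ for a nonnegative form $\tilde p$.*

*Proof.* The form $p$ vanishes on the whole hyperplane, so $p=\ell p'$. Since $p'\ge0$ where $\ell>0$ and $p'\le0$ where $\ell<0$, the form $p'$ also vanishes on the hyperplane. The quotient $\tilde p=p/\ell^2$ is nonnegative by continuity. $\square$

## 3. P-matrix factorizations for the TCP$(\mathcal A,q)$

We first make the question precise.

**Definition 3.1.** Let $\mathcal A\in\mathbb T_{m,n}$ and let $k\ge0$ be an integer. A *$k$-factor* of $\mathcal A$ is an $n\times n$ matrix $M(x)$ of forms of degree $m+2k-2$ such that
$$M(x)x=\|x\|_2^{2k}\,\mathcal Ax^{m-1}.$$
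We put
$$\beta_k(\mathcal A):=\sup\Big\{\min_{x\in\Sigma}\alpha(M(x)) : M\text{ is a $k$-factor of }\mathcal A\Big\}.$$
We call $\mathcal A$ *$P$-factorable* if some $0$-factor is a $P$-matrix for all $x\ne0$, that is, if $\beta_0(\mathcal A)>0$.

Every matrix of forms of degree $m-2$ equals $\mathcal Bx^{m-2}$ for some $\mathcal B\in\mathbb T_{m,n}$. So the question of Section 1 asks whether every $P$-tensor is $P$-factorable.

Multiplying a $k$-factor by $\|x\|_2^2$ gives a $(k+1)$-factor. Moreover, if $M$ is a $k$-factor, $x\in\Sigma$ and $z=x/\|x\|_\infty$, then $M(x)z=T_{\mathcal A}z$, and so $\alpha(M(x))\le\max_iz_i(T_{\mathcal A}z)_i$. Hence
$$\beta_0(\mathcal A)\le\beta_1(\mathcal A)\le\cdots\le\alpha(T_{\mathcal A}).\tag{3}$$

The next lemma produces factors from positive weights.

**Lemma 3.2.** *Let $\tau\in\mathbb R$. Let $M_0:\Sigma\to\mathbb R^{n\times n}$ and $w_1,\dots,w_n:\Sigma\to(0,\infty)$ be continuous, with*
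$$\sum_{i}w_i(x)\,x_i(M_0(x)x)_i>\tau\|x\|_\infty^2\sum_iw_i(x)\qquad(x\in\Sigma).\tag{4}$$
*Put $W=\operatorname{diag}(w_1,\dots,w_n)$ and $N(x)=(x^\top Wx)I-xx^\top W$. Then $N(x)x=0$, and for all large $K$,*
$$\min_{x\in\Sigma}\alpha\big(M_0(x)+KN(x)\big)>\tau .$$
*In particular, $\beta_k(\mathcal A)>\tau$ whenever there are forms $w_i$ of even degrees at most $m+2k-4$, positive on $\Sigma$, such that*
$$\sum_iw_ig_i>\tau\|x\|_\infty^2\sum_iw_i\quad\text{on }\Sigma.\tag{5}$$

*Proof.* Clearly $N(x)x=0$. For $x\in\Sigma$ and $\|z\|_\infty=1$, let
$$\varphi(x,z)=z^\top WNz=(x^\top Wx)(z^\top Wz)-(x^\top Wz)^2,\qquad \psi(x,z)=z^\top WM_0z-\tau\sum_iw_i .$$
By the Cauchy–Schwarz inequality, $\varphi\ge0$, with equality only when $z=\pm x/\|x\|_\infty$. At those points $\psi>0$ by (4). Lemma 2.4 gives $\psi+K\varphi>0$ for large $K$. With $M=M_0+KN$, it follows that
$$\max_iz_i(Mz)_i\ge\frac{z^\top WMz}{\sum_iw_i}>\tau .$$
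Minimizing over the compact set of pairs $(x,z)$ proves the first assertion.

For the second, multiply each $w_i$ by a power of $\|x\|_2^2$ so that its degree is exactly $m+2k-4$, and take $M_0(x)=\|x\|_2^{2k}\mathcal Ax^{m-2}$. Then (5) is (4), and $M_0+KN$ is a $k$-factor. $\square$

Taking $k=0$, $\tau=0$ and constant weights gives a first class of examples.

**Corollary 1.** *If $\sum_iw_ig_i>0$ on $\Sigma$ for some positive constants $w_i$, then $\mathcal A$ is $P$-factorable. In particular, positive definite tensors and symmetric $P$-tensors are $P$-factorable.*

For an arbitrary $P$-tensor, weights of higher degree give the following result.

**Theorem 3.3.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor.*

(i) *For every $k\ge1$,*
$$\alpha(T_{\mathcal A})-\frac{3mn\ln n}{2k}\,\|\mathcal A\|_\infty\le\beta_k(\mathcal A)\le\alpha(T_{\mathcal A}).$$
*In particular, $\alpha(T_{\mathcal A})=\lim_{k\to\infty}\beta_k(\mathcal A)$.*

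(ii) *The tensor $\mathcal A$ has a $k$-factor that is a $P$-matrix for all $x\neq 0$ whenever*
$$k\ge\frac m2\,\ln(4n)\sqrt{\frac{n\|\mathcal A\|_\infty}{\alpha(T_{\mathcal A})}} .$$

*Proof.* Write $L=\|\mathcal A\|_\infty$ and $\alpha=\alpha(T_{\mathcal A})$.

Part 1. We prove (i). The upper bound is (3). For the lower bound, let $j=\lfloor(m+2k-4)/m\rfloor$, so that $j+1>2k/m$. Put
$$t_i=g_i+2L\|x\|_2^m,\qquad w_i=t_i^{\,j}.$$
The forms $w_i$ have degree $jm\le m+2k-4$. On $\Sigma$ we have $L\le t_i\le3L$ by (2). Hölder's inequality and the inequality $e^{-y}\ge1-y$ give
$$\frac{\sum_it_i^{j+1}}{\sum_it_i^{j}}\ge\Big(\frac1n\sum_it_i^{j+1}\Big)^{\frac1{j+1}}\ge n^{-\frac1{j+1}}\max_it_i\ge\max_it_i-\frac{3L\ln n}{j+1}.$$
Subtracting $2L$ and using (2), we obtain
$$\frac{\sum_iw_ig_i}{\sum_iw_i}>\alpha\|x\|_\infty^2-\frac{3mL\ln n}{2k}\ge\Big(\alpha-\frac{3mnL\ln n}{2k}\Big)\|x\|_\infty^2 .$$
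Lemma 3.2 now gives (i).

Part 2. We prove (ii). Let $\theta=\alpha/(nL)$. By (2), $0<\theta\le1$ and $\max_ig_i\ge\theta L$ on $\Sigma$. Put $j=\lceil\ln(4n)/\sqrt\theta\,\rceil$, let $C_j$ be the Chebyshev polynomial of the first kind of degree $j$, and set
$$p(y)=\frac{C_j(1+2y/L)-1}{y}.$$
This is a polynomial of degree $j-1$. Since $|C_j|\le1$ on $[-1,1]$ and $C_j$ increases on $[1,\infty)$, we have $p(y)\ge0$ and $yp(y)\ge-2$ for $y\in[-L,L]$. Also, because $1+2y\ge e^y$ on $[0,1]$,
$$C_j(1+2\theta)\ge\tfrac12\big(1+2\theta+2\sqrt{\theta+\theta^2}\big)^j\ge\tfrac12(1+2\sqrt\theta)^j\ge\tfrac12e^{j\sqrt\theta}\ge2n .$$
Therefore, on $\Sigma$,
$$\sum_ig_i\,p(g_i)\ge(2n-1)-2(n-1)=1 .$$
Thus the positive weights $w_i=p(g_i)+1/(2nL)$ satisfy $\sum_iw_ig_i\ge\frac12$. On $\Sigma$ they agree with forms of degree
$$(j-1)m<\frac{m\ln(4n)}{\sqrt\theta}\le2k\le m+2k-4.$$
Lemma 3.2 with $\tau=0$ gives $\beta_k(\mathcal A)>0$. $\square$

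The other quantity used in [21] has a similar description.

**Corollary 2.** *For a $P$-tensor $\mathcal A$,*
$$\alpha(F_{\mathcal A})=\sup_M\ \min_{x\in\Sigma}\alpha(M(x)),$$
*where $M$ ranges over the continuous maps $\Sigma\to\mathbb R^{n\times n}$ with $M(x)x=F_{\mathcal A}x$.*

*Proof.* The supremum is at most $\alpha(F_{\mathcal A})$ by the argument for (3). For the converse, repeat the estimate in Part 1 with $x_i(F_{\mathcal A}x)_i$ in place of $g_i$ and $L=\|\mathcal A\|_\infty^{1/(m-1)}$. It gives (4) for $M_0(x)=(F_{\mathcal A}x)x^\top$ and every $\tau<\alpha(F_{\mathcal A})-3nL\ln n/(j+1)$. Apply the first assertion of Lemma 3.2 and let $j\to\infty$. $\square$

We now decide when $k=0$ is enough. In dimension two, the key is to make all principal minors of a factor perfect squares. This leads to a quadratic equation over the field of real rational functions in one variable. Solvability of such equations goes back to Witt [19]. We need a solution with exact degrees, and obtain it by the method of [18].

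**Lemma 3.4.** *Let $f_1,f_2$ be binary forms of degree $m-1$ with*
$$\max\{x_1f_1(x),\,x_2f_2(x)\}>0\qquad(x\in\mathbb R^2\setminus\{0\}).\tag{6}$$
*Then there are a real number $c$, forms $r,s$ of degree $(m-2)/2$, and a form $t$ of degree $m-2$, not all zero, such that*
$$x_1f_2\,r^2+x_2f_1\,s^2-c^2f_1f_2=x_1x_2\,t^2,\tag{7}$$
$$r(e_1)^2=c^2f_1(e_1),\qquad s(e_2)^2=c^2f_2(e_2).\tag{8}$$

*Proof.* Condition (6) is open in $(f_1,f_2)$. Equations (7) and (8) are homogeneous in the coefficients of $(c,r,s,t)$, so a nonzero solution can be normalized to unit length. Hence the pairs $(f_1,f_2)$ that have a nonzero solution form a closed set. We may therefore assume that $x_1x_2f_1f_2$ has $2m$ distinct zeros on the complex projective line.

Represent real zeros by real vectors and conjugate zeros by conjugate vectors. Impose the linear conditions
$$t(z)=\lambda_z\,r(z),\quad \lambda_z^2=f_2(z)/z_2,\qquad\text{at each zero $z$ of }f_1,$$
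$$t(z)=\lambda_z\,s(z),\quad \lambda_z^2=f_1(z)/z_1,\qquad\text{at each zero $z$ of }f_2 .$$
If $z$ is real, then $\lambda_z^2>0$ by (6), so $\lambda_z$ is real. For the other zeros, choose $\lambda_{\bar z}=\overline{\lambda_z}$. The conditions then amount to $2(m-1)$ real homogeneous linear equations. Since $f_1(e_1)>0$ by (6), we may add the real equation $r(e_1)=c\sqrt{f_1(e_1)}$.

There are now $2m-1$ equations in
$$1+\frac m2+\frac m2+(m-1)=2m$$
real unknowns, so a nonzero solution exists. For this solution, the difference of the two sides of (7) is a form of degree $2m-2$. It vanishes at the $2m-2$ zeros of $f_1f_2$ and at $e_1$, and hence it is zero.

The first equation in (8) holds by construction. The second follows by evaluating (7) at $e_2$, because $f_1(e_2)\ne0$. $\square$

**Theorem 3.5.** *Every $P$-tensor $\mathcal A\in\mathbb T_{m,2}$ is $P$-factorable.*

*Proof.* Choose $\varepsilon>0$ so small that
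$$f(x):=\mathcal Ax^{m-1}-\varepsilon\|x\|_2^{m-2}x$$
satisfies (6), and take $(c,r,s,t)$ from Lemma 3.4. There are two cases.

**(C1)** Suppose that $c\ne0$, and rescale so that $c=1$. By (8), $x_2$ divides $f_1-x_1r^2$ and $x_1$ divides $f_2-x_2s^2$. Hence
$$M_0(x)=\begin{pmatrix}r^2&(f_1-x_1r^2)/x_2\\[2pt](f_2-x_2s^2)/x_1&s^2\end{pmatrix}$$
is a matrix of forms of degree $m-2$ with $M_0(x)x=f(x)$. By (7), $\det M_0=t^2$.

Put $\rho=\varepsilon\|x\|_2^{m-2}$. Then $M_0+\rho I$ is a $0$-factor of $\mathcal A$, and its principal minors are
$$r^2+\rho,\qquad s^2+\rho,\qquad t^2+\rho(r^2+s^2)+\rho^2 .$$
All of them are positive for $x\ne0$.

**(C2)** Suppose that $c=0$. By (8), $r=x_2r_0$ and $s=x_1s_0$, where $r_0,s_0$ are forms of degree $(m-4)/2$. Equation (7) becomes
$$s_0^2\,x_1f_1+r_0^2\,x_2f_2=t^2 .$$
In particular, $r_0$ and $s_0$ are not both zero. Dividing $s_0$ and $r_0$ by their greatest common divisor gives forms $a$ and $b$ of degree at most $(m-4)/2$, without a common zero on $\Sigma$, such that $a^2x_1f_1+b^2x_2f_2\ge0$. Thus, on $\Sigma$,
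$$\varphi:=a^2g_1+b^2g_2\ge\varepsilon(a^2x_1^2+b^2x_2^2)\ge0 .$$
The function $\varphi$ can vanish only at $\pm e_1$ and $\pm e_2$. At these points $\psi:=g_1+g_2$ is positive, since $\mathcal A$ is a $P$-tensor. By Lemma 2.4, for some $K>0$,
$$(1+Ka^2)g_1+(1+Kb^2)g_2>0\quad\text{on }\Sigma .$$
The two weights are positive and agree on $\Sigma$ with forms of degree $m-4$. Lemma 3.2 gives $\beta_0(\mathcal A)>0$. $\square$

In higher dimensions the conclusion fails. To construct examples, define
$$G_1=x_1^3+x_2^2x_3+x_2x_3^2-3x_1x_2x_3,\qquad G_2=G_3=-x_1,$$
$$\ell_1=x_1-x_2,\qquad \ell_2=x_1+x_2,\qquad \ell_3=x_1+x_3 .$$
Substituting squares for the variables turns $G_1$ into the Motzkin form [13]. For $n\ge3$, let $\mathcal H\in\mathbb T_{m,n}$ be any tensor with
$$\mathcal Hx^{m-1}=\big(\ell_1^{m-4}G_1,\ \ell_2^{m-2}G_2,\ \ell_3^{m-2}G_3,\ 0,\dots,0\big)^\top .\tag{9}$$
Let $\mathcal I$ be the identity tensor, so that $(\mathcal Ix^{m-1})_i=x_i^{m-1}$.

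**Theorem 3.6.** *Let $m\ge4$ be even and $n\ge3$. There is an open set $\mathcal U\subset\mathbb T_{m,n}$ of $P$-tensors, containing $\mathcal H+\varepsilon\mathcal I$ for all sufficiently small $\varepsilon>0$, with the following property. If $\mathcal A\in\mathcal U$, then no $C^\infty$ map $M$ from a neighborhood of the origin to the $P_0$-matrices satisfies $M(x)x=\mathcal Ax^{m-1}$. In particular, no tensor in $\mathcal U$ is $P$-factorable.*

*Proof.* Factors of $\mathcal H+\varepsilon\mathcal I$ need not stay bounded as $\varepsilon\to0$. We therefore work with a linear identity among their principal minors, which can be normalized.

Let $f=(f_1,f_2,f_3)$ be forms in $x_1,x_2,x_3$ of odd degrees $d_1,d_2,d_3$. A *positive relation* for $f$ is a family $(p_S)_{S\subseteq[3]}$ of nonnegative forms, not all zero, with $\deg p_S=\sum_{i\in S}(d_i-1)$, such that
$$\sum_{S\subseteq[3]}p_S\prod_{i\in S}x_i\prod_{i\notin S}(-f_i)=0,\tag{10}$$
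$$p_{\{i\}}(e_i)=p_\emptyset\,f_i(e_i)\qquad(i\in[3]).\tag{11}$$
We proceed in four parts.

Part 1. *A smooth factor yields a positive relation.* Let $d_1=d_2=d_3=m-1$. Suppose that $M(x)x=f(x)$ near $0\in\mathbb R^3$, where $M$ is $C^\infty$ and has $P_0$-matrix values. Let $\mu_S\ge0$ be the principal minor of $M$ indexed by $S$, with $\mu_\emptyset=1$.

The matrix $M(x)\operatorname{diag}(x)-\operatorname{diag}(f(x))$ annihilates $(1,1,1)^\top$. Expanding its determinant shows that (10) holds with $\mu_S$ in place of $p_S$. Also, evaluating $M(x)x=f(x)$ on the $i$th axis gives
$$\mu_{\{i\}}(ye_i)=y^{m-2}f_i(e_i)\qquad\text{for small }y.\tag{12}$$

Let $\nu_S\le\infty$ be the order of vanishing of $\mu_S$ at $0$. If $\nu_S$ is finite, the Taylor term of degree $\nu_S$ is a nonzero nonnegative form, so $\nu_S$ is even. Since $\nu_\emptyset=0$, the number
$$j:=\max_S\big(|S|(m-2)-\nu_S\big)$$
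is a nonnegative even integer.

Let $\pi_S$ be the Taylor term of $\mu_S$ of degree $|S|(m-2)-j$, taken to be zero if this degree is negative. Each $\pi_S$ is either zero or the lowest nonzero Taylor term of $\mu_S$. Thus the $\pi_S$ are nonnegative, and by the choice of $j$ they are not all zero.

Taking the terms of degree $3(m-1)-j$ in the identity for the $\mu_S$ gives (10) for the $\pi_S$. By (12), they satisfy (11) as well: both sides equal $f_i(e_i)$ if $j=0$, and both vanish if $j>0$. Hence $p_S=\|x\|_2^j\pi_S$ is a positive relation for $f$.

Part 2. *Squares of the $\ell_i$ can be cancelled.* Suppose that
$$f=(\ell_1^{2j_1}G_1,\ \ell_2^{2j_2}G_2,\ \ell_3^{2j_3}G_3)$$
has a positive relation, and that $j_i\ge1$ for some $i$. We show that $j_i$ can be lowered by one. Consider the points
$$z^1=(1,1,1),\qquad z^2=(1,-1,5),\qquad z^3=(1,5,-1).$$
Since $G_1(z^2)=G_1(z^3)=-4$, we have
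$$\ell_i(z^i)=0,\qquad\text{and}\qquad \ell_l(z^i)\ne0,\quad z^i_l\,G_l(z^i)<0\quad\text{for }l\ne i .$$
Multiplying (10) by $x_1x_2x_3$ gives
$$\sum_Sp_S\prod_{l\in S}x_l^2\prod_{l\notin S}(-x_lf_l)=0 .$$

Restrict this identity to the plane $\ell_i=0$, near $z^i$. The terms with $i\notin S$ vanish, because $f_i=0$ there. In each term with $i\in S$, the coefficient of $p_S$ is positive. Hence every $p_S$ with $i\in S$ vanishes on an open piece of the plane, and is divisible by $\ell_i^2$ by Lemma 2.5.

Divide $f_i$ and these $p_S$ by $\ell_i^2$. This divides every term of (10) by $\ell_i^2$, and it preserves (11) because $\ell_i(e_i)=1$. Repeating the step, we reach a positive relation for $(G_1,G_2,G_3)$.

Part 3. *The triple $(G_1,G_2,G_3)$ has no positive relation.* Suppose that it has one. We abbreviate $p_{\{1,2\}}$ to $p_{12}$, and so on. The degrees are $(3,1,1)$, so $p_\emptyset,p_2,p_3,p_{23}$ are constants and $p_1,p_{12},p_{13},p_{123}$ are positive semidefinite quadratic forms. By (11), $p_2=p_3=0$. Thus (10) reads
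$$G_1\,(p_\emptyset x_1^2+p_{23}x_2x_3)=x_1\,(p_1x_1^2+p_{12}x_1x_2+p_{13}x_1x_3+p_{123}x_2x_3).$$
Setting $x_1=0$ gives $p_{23}=0$. Dividing by $x_1$ and setting $x_1=0$ again shows that $p_{123}$ vanishes on that plane. So $p_{123}=\delta x_1^2$ with $\delta\ge0$. One more division by $x_1$ gives
$$p_\emptyset\,G_1=x_1p_1+x_2p_{12}+x_3p_{13}+\delta x_1x_2x_3 .\tag{13}$$

A positive semidefinite quadratic form without an $x_l^2$ term does not involve $x_l$. We apply this while comparing coefficients in (13), in the following order.

- From $x_2^3$ and $x_3^3$: the form $p_{12}$ does not involve $x_2$, and $p_{13}$ does not involve $x_3$.
- From $x_1x_2^2$ and $x_1x_3^2$: the form $p_1$ involves neither $x_2$ nor $x_3$.
- From $x_1^2x_2$ and $x_1^2x_3$: neither $p_{12}$ nor $p_{13}$ involves $x_1$.

The remaining coefficients give
$$p_1=p_\emptyset x_1^2,\qquad p_{12}=p_\emptyset x_3^2,\qquad p_{13}=p_\emptyset x_2^2,\qquad \delta=-3p_\emptyset .$$
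Since $\delta$ and $p_\emptyset$ are nonnegative, both are zero. Then every $p_S$ is zero, a contradiction.

Part 4. *Construction of $\mathcal U$.* For $\mathcal A\in\mathbb T_{m,n}$, let $f^{\mathcal A}$ consist of the first three components of $\mathcal Ax^{m-1}$, restricted to $x_4=\dots=x_n=0$. Let $\mathcal V$ be the set of tensors $\mathcal A$ for which $f^{\mathcal A}$ has no positive relation.

A positive relation can be scaled so that its coefficient vector has unit length. Nonnegativity, (10) and (11) all pass to limits. Hence the complement of $\mathcal V$ is closed. By Parts 2 and 3, $\mathcal H\in\mathcal V$. Let $\mathcal U$ be the set of $P$-tensors in $\mathcal V$, which is open.

Suppose that some $\mathcal A\in\mathcal U$ had a smooth factor as in the statement. Its leading $3\times3$ block, restricted to $x_4=\dots=x_n=0$, would give a positive relation for $f^{\mathcal A}$ by Part 1. This is impossible.

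It remains to show that $\mathcal H+\varepsilon\mathcal I$ is a $P$-tensor for every $\varepsilon>0$. Given $x\ne0$, it suffices to find $i$ with $x_i\ne0$ and $x_i(\mathcal Hx^{m-1})_i\ge0$. Replacing $x$ by $-x$ if necessary, assume that $x_1\ge0$.

- If $x_1=0$, take any $i$ with $x_i\neq0$. Then $(\mathcal Hx^{m-1})_i=0$.
- If $x_1>0$ and $x_i<0$ for some $i\in\{2,3\}$, then $x_i(\mathcal Hx^{m-1})_i=-x_1x_i\ell_i^{m-2}\ge0$.
- If $x_1>0$ and $x_2,x_3\ge0$, then $G_1(x)\ge0$ by the arithmetic–geometric mean inequality, and we take $i=1$.

Therefore $\mathcal H+\varepsilon\mathcal I\in\mathcal U$ for all small $\varepsilon>0$. $\square$

The case $n=1$ is trivial, so Theorems 3.5 and 3.6 settle the question of Section 1.

**Corollary 3.** *Let $m\ge4$ be even and $n\ge1$. Every $P$-tensor in $\mathbb T_{m,n}$ is $P$-factorable if and only if $n\le2$.*

We finally return to error bounds. Let $\mathcal A$ be a $P$-tensor, and let $B$ be a $k$-factor that is a $P$-matrix for all $x\ne0$. Such a factor exists by Theorem 3.3, and we may take $k=0$ if $n=2$ or if $\mathcal A$ is positive definite. For $x\ne0$, put
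$$M(x)=\|x\|_2^{-2k}B(x),\qquad \beta=\min_{y\in\Sigma}\alpha(B(y))>0,\qquad \gamma(x)=1+\|x\|_2^{m-2}\max_{y\in\Sigma}\|B(y)\|_\infty .$$

**Corollary 4.** *With this notation, the following statements hold for every $q\in\mathbb R^n$.*

(i) *Let $\hat x$ solve the TCP$(\mathcal A,q)$, and let $h=u-\hat x\ne0$. Then $\hat x$ is the unique solution of a linear complementarity problem with the $P$-matrix $M(h)$, whose natural residual vector at $u$ is (1). Consequently,*
$$\frac{\|v_{\hat x}(u)\|_\infty}{\gamma(h)}\le\|u-\hat x\|_\infty\le\frac{\gamma(h)}{\beta\|h\|_2^{m-2}}\,\|v_{\hat x}(u)\|_\infty .$$

(ii) *For $u\ne0$, let $\Pi(u)$ be the unique solution of the LCP$(M(u),q)$, and let $R(u)=\|\min\{u,\mathcal Au^{m-1}+q\}\|_\infty$. Then*
$$\frac{R(u)}{\gamma(u)}\le\|u-\Pi(u)\|_\infty\le\frac{\gamma(u)}{\beta\|u\|_2^{m-2}}\,R(u).$$
*In particular, the nonzero solutions of the TCP$(\mathcal A,q)$ are exactly the fixed points of $\Pi$.*

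*Proof.* By homogeneity,
$$M(x)x=\mathcal Ax^{m-1},\qquad \alpha(M(x))\ge\beta\|x\|_2^{m-2},\qquad 1+\|M(x)\|_\infty\le\gamma(x).$$
For (i), put $q'=\mathcal A\hat x^{m-1}+q-M(h)\hat x$. Then $\hat x$ solves the LCP$(M(h),q')$, and
$$M(h)u+q'=\mathcal Ah^{m-1}+\mathcal A\hat x^{m-1}+q .$$
For (ii), note that $M(u)u+q=\mathcal Au^{m-1}+q$. In both cases Theorem 2.3 gives the inequalities. $\square$

**Remark 1.** When $m=2$, a matrix is its own $0$-factor and $\beta_0=\alpha$, so the question is trivial. For $m\ge4$, Corollary 4(i) shows that a bound of the type proved in [21] for the residual (1) is an instance of Theorem 2.3. We do not estimate the norm of $B$, and we claim no improvement of the constants in [21].

**Remark 2.** The map $M$ in Corollary 4 is real analytic away from the origin and homogeneous of degree $m-2$. It therefore extends to a $C^{m-3}$ map on $\mathbb R^n$. Theorem 3.6 shows that, for $n\ge3$, it cannot in general be replaced by a $C^\infty$ map.

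**Remark 3.** A tensor is a *strong $P$-tensor* if its map is a $P$-function [1]. The Jacobian of such a map is a $P_0$-matrix at every point [12]. By Euler's identity, the Jacobian divided by $m-1$ is a $0$-factor. Hence no tensor in $\mathcal U$ is a strong $P$-tensor.

## 4. Conclusions

We have determined when the map of a $P$-tensor of even order $m\ge4$ must come from a homogeneous polynomial family of $P$-matrices. This is always so in dimension two, and it fails on a nonempty open set in every higher dimension. Multiplication by an explicit power of $\|x\|_2^2$, depending on the tensor, removes the obstruction. The quantities $\alpha(T_{\mathcal A})$ and $\alpha(F_{\mathcal A})$ are suprema of Mathias–Pang constants over polynomial and continuous factors, respectively.

Two questions remain open. Can the exponent $k$ in Theorem 3.3(ii) be bounded in terms of $m$ and $n$ alone? Is every strong $P$-tensor $P$-factorable?
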